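# Accuracy Gains from Computational Differential Privacy for Stateful Servers, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy requires privacy only against efficient adversaries. Groce, Katz, and Yerukhimovich (TCC 2011) showed that this relaxation does not reduce the error of a server that answers a constant number of real-valued queries. Their theorem does not cover servers that keep state across many queries, or servers that release synthetic databases.

Assuming one-way functions secure against non-uniform adversaries, we show that the indistinguishability-based relaxation helps a stateful server with both kinds of output. Our servers are efficient and make two releases. Our lower bounds hold for *every* statistically private server, whatever its running time. For a specially constructed family of real-valued queries, our server has maximum error 1/2 with probability close to 1. A statistically private server with the same or a slightly larger $\epsilon$ has, on some database and with probability close to 1, error at least 1, which is no better than always answering 0. For a specially constructed family of tables, our server preserves all two-way marginals in synthetic data given $O(\log k)$ rows, where $k$ is the security parameter. Statistical privacy requires $\Omega(k^a)$ rows, for a constant $a$ of our choice.

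## 1 Introduction

Differential privacy [9] limits what the answers of a database server reveal about any one row. The usual definition protects against adversaries of unlimited computing power, and so resembles perfect secrecy. For encryption, restricting attention to efficient adversaries overcomes information-theoretic lower bounds, and one-way functions suffice for this. We ask whether the same can happen to lower bounds on the *error* of a private server.

Mironov et al. [19] gave an indistinguishability-based and a simulation-based definition of computational differential privacy, called IND-CDP and SIM-CDP. When the data is split between two parties, these allow much better accuracy than statistical privacy does [17]. Groce, Katz, and Yerukhimovich [14] studied the *client/server* setting, where one server holds all the data. They showed that for outputs in $\mathbb{R}^n$, with $n$ constant, a little added noise turns a computationally private mechanism with polynomially bounded $L_p$ error into a statistically private one. They asked whether other queries or utility measures behave differently. Among the cases that their theorem leaves out, they listed synthetic databases and servers that correlate their answers to many queries.

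Several separations have been found since.

- Bun, Chen, and Vadhan [3] extended the barrier of [14] to logarithmic dimension. From subexponential one-way functions and zaps, they also built a task that can be solved efficiently only with computational privacy. An inefficient statistically private mechanism still solves their task.
- Vadhan [22, Open Problem 10.6] asked for a task that no statistically private mechanism solves. Ghazi et al. [12] gave one, assuming a form of differing-inputs obfuscation, keyless collision-resistant hashing, and non-interactive witness-indistinguishable proofs. Their mechanism outputs an obfuscated circuit with a proof, which the utility function verifies.
- Biswas and Cormode [2] studied servers that must convince a verifier that they added their noise honestly. They showed that this cannot be done with both statistical zero knowledge and unconditional soundness.

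We know of no earlier separation from unbounded statistically private mechanisms in this setting in which utility is a standard measure of error.

### 1.1 Summary of Our Results

Our servers make two releases. The first is for a fixed request. The second is for one of $d$ possible requests, and the server learns which one only after the first release. The honest client picks its request at random in advance, so it is not adaptive. Assuming one-way functions secure against non-uniform adversaries, we prove two separations.

1. Our first result concerns *synthetic databases*. The server publishes a synthetic table and later appends columns to it, and error is measured on all two-way marginals. On a particular family of tables, an efficient IND-CDP server achieves any constant error with $O(\log k)$ rows. A statistically private server needs $\Omega(\sqrt d)$ rows to achieve a certain constant error. Here $d$ is any polynomial in the security parameter $k$.
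2. Our main result concerns *real-valued queries* under the $L_\infty$ error, which is one of the measures treated in [14]. We construct polynomially many queries with values in $\{-1,0,1\}$, on databases with a constant number of rows. An efficient $\epsilon$-IND-CDP server answers them with error 1/2, with high probability, on every database. No statistically private server improves on the constant answer 0, except with small probability. This holds even with privacy parameter $(1+\eta)\epsilon$, for an absolute constant $\eta>0$, and with a small constant $\delta$.

Thus the main theorem of [14] cannot be extended to stateful IND-CDP servers, even if the converted server may run in unlimited time. We also note that an efficient separation of this kind requires a form of one-way function.

Both servers commit to noisy answers for all $d$ requests and later open only one. The work lies in showing that *every* accurate server must do something similar, so that an unbounded adversary can read many answers from the first release. This is harder for real-valued queries, since nothing in the task requires the answers to be consistent with one another. There we use the privacy guarantee itself to force consistency.

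**Limitations of our results.** We prove nothing about servers that make a single release, so our results are incomparable with those of [12]. Our error measures are standard, but our queries and tables are built from a commitment scheme. (This is also why the black-box barrier of [14] does not apply.) The first result guarantees accuracy only on tables from our family, although privacy holds for all tables. The second gives a factor of 2 in $L_\infty$ error, with a small $\eta$. We do not know how to obtain a large gap, or a constant-factor gap in $L_2$ error. Neither result can hold for SIM-CDP.

## 2 (Computational) Differential Privacy for Stateful Servers

A database is a tuple $D\in\mathcal X^N$ of $N$ rows. Two databases are *adjacent* if they differ in at most one row. All objects are indexed by the security parameter $k$. The row length, $N$, and $d$ are polynomially bounded in $k$, and $\epsilon$ is a constant.

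**Definition 1** *A* two-release server *$M$ takes a database $D$, outputs a first release, and keeps private state. It then receives one request $j\in[d]$, outputs a second release, and halts. An adversary $\mathcal A$ sees the first release, chooses $j$, sees the second release, and outputs a bit $\langle \mathcal A,M(D)\rangle$.*

**Definition 2** *The server $M$ is $(\epsilon,\delta)$-DP if, for all adjacent $D,D'$ and all $\mathcal A$,*
$$\Pr[\langle \mathcal A,M(D)\rangle=1]\le e^{\epsilon}\Pr[\langle \mathcal A,M(D')\rangle=1]+\delta .$$
*We write $\epsilon$-DP when $\delta=0$, and $(\epsilon,\mathsf{negl})$-DP when $\delta$ is negligible in $k$.*

**Definition 3 (IND-CDP)** *The server $M$ is $\epsilon$-IND-CDP if, for every non-uniform polynomial-time $\mathcal A$ and every sequence of adjacent pairs $(D_k,D'_k)$, the inequality above holds for some negligible $\delta$.*

Our lower bounds require accuracy only against the *oblivious client*, who chooses $j$ uniformly before the interaction begins. This is an instance of the online, non-adaptive model of [5].

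Our servers sample from explicit distributions on polynomially many outcomes. This can be done efficiently with statistical error $2^{-k}$, which we ignore.

### 2.1 Commitments and Their Encoding

From now on, "one-way" means one-way against non-uniform polynomial-time adversaries. A one-way function yields a pseudorandom generator $G:\{0,1\}^k\to\{0,1\}^{3k}$ [15]. We use Naor's commitment [20],
$$\mathsf{Com}(b;r)=G(r)\oplus b\sigma ,$$
and commit to strings bit by bit. Here $\sigma\in\{0,1\}^{3k}$ is a public string that is not of the form $G(r)\oplus G(r')$. All but a $2^{-k}$ fraction of strings qualify. We fix one for each $k$ and give it to all algorithms. The scheme is then perfectly binding and computationally hiding.

Call an efficient server *committing* if it has the following form. It computes strings $z_1,\dots,z_d$ of fixed lengths from $D$, and commits to each with fresh coins. Afterwards, it uses $z_i$ and the coins of the $i$th commitment only if the request is $i$. For such a server, let $M^{(i)}$ be the variant that replaces every $z_{i'}$ with $i'\ne i$ by zeros, and refuses every request other than $i$.

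**Lemma 1** *If $M$ is committing and every $M^{(i)}$ is $\epsilon$-DP, then $M$ is $\epsilon$-IND-CDP.*

*Proof.* Fix an efficient $\mathcal A$ and a sequence of adjacent pairs $(D,D')$. Let $p_i(D)$ be the probability that $\mathcal A$, interacting with $M(D)$, requests $i$ and outputs 1. Define $p'_i(D)$ in the same way for $M^{(i)}(D)$.

This event can be simulated efficiently without the openings of the other commitments, by stopping whenever $\mathcal A$ makes a different request. Hiding therefore gives a negligible $\nu$ with $|p_i-p_i'|\le\nu$ on both databases. One $\nu$ works for all $i$, since the worst $i$ can be given to the distinguisher as advice. Since $p'_i(D)\le e^\epsilon p'_i(D')$, we get
$$\sum_i p_i(D)\le e^\epsilon\sum_i p_i(D')+d(1+e^\epsilon)\nu .\qquad\square$$

We also need to test locally that a word encodes a tuple of commitments whose $j$th member contains a given value. It will be important that the tests have the form of graph 3-coloring constraints. Let $\Sigma=\{0,1\}^\ell$.

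**Lemma 2** *There is an absolute constant $\gamma\in(0,1)$ such that, for all $k,d,\ell$, there exist:*

- *an encoding $E$ that maps tuples $c=(c_1,\dots,c_d)$ of commitments to values in $\Sigma$ into $\{0,1\}^n$;*
- *decoders $\mathsf{Dec}_j:\{0,1\}^n\to\Sigma\cup\{\bot\}$ for $j\in[d]$;*
- *a set $V$ of vertices and a set $T$ of tests, with a position $u(\tau)\in[n]$ for each $\tau\in T$;*
- *an ordered pair $e_{j,b}(\tau,a)$ of distinct vertices for all $j\in[d]$, $b\in\Sigma$, $\tau\in T$, and $a\in\{0,1\}$.*

*All but the decoders are computable in time $\mathsf{poly}(k,d,\ell)$. Say that a word $w\in\{0,1\}^n$ and a coloring $\chi:V\to[3]$* pass $\tau$ for $(j,b)$ *if $\chi$ gives different colors to the two vertices of $e_{j,b}(\tau,w_{u(\tau)})$. Then:*

1. *Suppose $w$ is $E(c)$ or its complement, and $c_j=\mathsf{Com}(b;r)$. From $(w,j,b,r)$ one can compute in polynomial time a coloring $\chi$ such that $(w,\chi)$ passes every test for $(j,b)$.*
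2. *If $\mathsf{Dec}_j(w)\ne b$, then for every $\chi$ the pair $(w,\chi)$ fails at least a $\gamma$ fraction of the tests for $(j,b)$.*

The lemma follows from PCPs of proximity. We prove it in Appendix A.

## 3 A Separation for Synthetic Databases

In this section the attributes of a row are divided into blocks $0,1,\dots,d$. The first release is a nonempty synthetic table with the attributes of block 0. On request $j$, the server appends the attributes of block $j$ to the same synthetic rows. Synthetic tables whose rows are extended over time were studied by Bun et al. [4].

A *two-way marginal* is the fraction of rows that take specified values in two specified attributes, which may coincide. The output is *$\alpha$-accurate* if every two-way marginal on the attributes of blocks 0 and $j$ is within $\alpha$ of its value on the database.

Following Ullman and Vadhan [21], we use rows that contain probabilistically checkable proofs. Apply Lemma 2 with $\ell=1$. Block 0 holds a word $w\in\{0,1\}^n$, one bit per attribute. Block $j$ has:

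- one binary attribute, called its *label*;
- one color attribute for each vertex;
- one *view* attribute for each test, with values $(a,b,g,g')$, where $a,b$ are bits and $g\ne g'$ are colors.

No attribute has more than 24 values.

For $x\in\{0,1\}^d$, generate a row $\mathsf{Enc}(x)$ as follows. Commit to each $x_j$ with fresh coins, and let $w=E(c)$. In block $j$, set the label to $x_j$ and use the coloring $\chi$ from Lemma 2(1). Set the view of $\tau$ to $(w_{u(\tau)},x_j,\chi(v),\chi(v'))$, where $(v,v')=e_{j,x_j}(\tau,w_{u(\tau)})$. For a table $X\in(\{0,1\}^d)^N$, let $\mathsf{Enc}(X)$ encode the rows independently. The probabilities below include these coins.

**Theorem 1** *Assume one-way functions exist. There is an absolute constant $\alpha_0>0$ such that the following hold for every polynomial $d=d(k)$.*

1. *For all constants $\epsilon,\alpha>0$ there is a constant $C$ such that, for every polynomially bounded $N\ge C\log k$, there is an efficient $\epsilon$-IND-CDP server with this guarantee: for all large $k$, all $X$, and all $j$, it is $\alpha$-accurate on $\mathsf{Enc}(X)$ with probability at least $1-1/k$.*
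2. *Let $N\ge20$ and $\delta\le1/(48N)$. Suppose an $(\epsilon',\delta)$-DP server, of any running time, is $\alpha_0$-accurate on $\mathsf{Enc}(X)$ against the oblivious client with probability at least $0.99$, for every $X$. Then $N\ge e^{-\epsilon'}\sqrt d/12$.*

*Proof.* **The server.** For each $j$, count the rows whose $j$th label is 1. Add integer noise that takes the value $t$ with probability proportional to $e^{-\epsilon|t|}$, and clip the result to a value $\tilde n_j\in\{0,\dots,N\}$. Let $\tilde X$ be the table whose $j$th column has ones in exactly its first $\tilde n_j$ rows. Release block 0 of $\mathsf{Enc}(\tilde X)$, and on request $j$ compute and release block $j$.

This server is committing, with $z_j$ the $j$th column of $\tilde X$. The variant $M^{(i)}$ depends on the database only through $\tilde n_i$, so it is $\epsilon$-DP. Lemma 1 gives privacy.

For accuracy, fix $j$ and a marginal on blocks 0 and $j$. Let $P(x)$ be the probability that this marginal counts the row $\mathsf{Enc}(x)$. The two blocks can be computed from the commitments and the $j$th opening alone. By hiding, $P(x)$ is therefore negligibly close to a value $P_{x_j}\in[0,1]$ that depends only on $x_j$. This holds uniformly over $x$, $j$, and the marginal, since the worst choice can be given as advice.

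Let $n_j$ be the number of ones in column $j$ of $X$. Given $\tilde X$, the expected values of the marginal on $\mathsf{Enc}(X)$ and $\mathsf{Enc}(\tilde X)$ then differ by at most $|n_j-\tilde n_j|/N+\mathsf{negl}(k)$. The first term exceeds $\alpha/4$ with probability at most $2e^{-\epsilon\alpha N/4}$. By Hoeffding's inequality, each of the two values is more than $\alpha/4$ from its expectation with probability at most $2e^{-\alpha^2N/8}$. A union bound over the polynomially many marginals proves part 1.

**Decoding the first release.** Set $\alpha_0=\gamma/2900$, and fix $j$ and a test $\tau$. For each of the 24 views $(a,b,g,g')$, let $(v,v')=e_{j,b}(\tau,a)$. Consider the six marginals that pair this view of $\tau$ with one of the following: the value $1-a$ at position $u(\tau)$, the label $1-b$, a color other than $g$ at $v$, or a color other than $g'$ at $v'$.

All 144 of these marginals are 0 on $\mathsf{Enc}(X)$. A synthetic row that is counted by none of them passes $\tau$ for $(j,b)$, where $b$ is the row's own label. Suppose the output is $\alpha_0$-accurate. Averaging over $\tau$ and applying Lemma 2(2), at most a $144\alpha_0/\gamma$ fraction of the synthetic rows have a label different from $\mathsf{Dec}_j(w)$.

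Now write bits as $\pm1$, and read $\bot$ as 0. Let $f_j\in[-1,1]$ be the average of $\mathsf{Dec}_j(w)$ over the synthetic rows, and let $\bar X_j$ be the mean of column $j$ of $X$. An $\alpha_0$-accurate output satisfies
$$|f_j-\bar X_j|\le 288\alpha_0/\gamma+2\alpha_0\le 0.1 .$$
The entire vector $(f_1,\dots,f_d)$ is a function of the first release, which is independent of the client's request. Hence
$$\frac1d\sum_j\mathbf E\,(f_j-\bar X_j)^2\le 0.01+4\cdot0.01=0.05. \tag{1}$$

**The lower bound.** We finish with the fingerprinting argument [6], in the form given in [5]. Draw $p_1,\dots,p_d$ independently and uniformly from $[-1,1]$. Draw the entries $X_{ij}\in\{\pm1\}$ independently with means $p_j$. Then $\mathbf E(\bar X_j-p_j)^2=2/(3N)$, so (1) and $N\ge20$ give
$$\frac1d\sum_j\mathbf E\,(f_j-p_j)^2\le 0.1+\frac4{3N}\le\frac16 . \tag{2}$$

Let $\psi(p)=\mathbf E[f_j\mid p_j=p]$. Differentiating the product distribution of column $j$ shows that $\mathbf E[f_j\sum_i(X_{ij}-p)\mid p_j=p]=(1-p^2)\psi'(p)$. Integration by parts then gives
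$$\mathbf E\Big[(f_j-p_j)\sum_i(X_{ij}-p_j)\Big]=2\,\mathbf E[p_jf_j]\ge\frac13-\mathbf E\,(f_j-p_j)^2 .$$
Put $S_i=\sum_j(f_j-p_j)(X_{ij}-p_j)$. By (2), we have $\sum_i\mathbf E S_i\ge d/6$.

Define $S_i'$ in the same way, but compute $f$ from a run in which the $i$th database row is replaced by a fixed row. Given $p$, that run is independent of row $i$ of $X$. So $\mathbf ES_i'=0$ and $\mathbf E(S_i')^2\le4d$, which imply $\mathbf E\max(S_i',0)\le\sqrt d$.

Fix $p$, $X$, and the encoding. Apply differential privacy to the events $S_i>t$, integrate over $t\in[0,4d]$, and then average. This gives $\mathbf ES_i\le e^{\epsilon'}\sqrt d+4d\delta$. Thus $d/6\le Ne^{\epsilon'}\sqrt d+d/12$, which proves part 2. $\square$

The dependence on $d$ is tight up to logarithmic factors. Adding Gaussian noise calibrated to all $d$ counts makes the same server statistically private.

## 4 A Separation for Real-Valued Queries

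We now let each release be a vector of real numbers. The client asks a batch $Q_0$ of queries and then a batch $Q_j$. The *error* is the largest absolute error over all queries asked.

The proof of Theorem 1 relied on the server having to output actual rows, each of which could be tested. A server that outputs real numbers has no such obligation. Before giving the formal proof, we explain how privacy supplies one.

Each database row will describe $s$ tests from Lemma 2, together with the outcome it wants each test to have. An outcome is one bit of $w$ and an ordered pair of distinct colors, so there are 12 outcomes per test. When all rows are equal, the server has error below 1 only if its answers describe words and colorings that give this row the outcomes it wants. A private server cannot tell very well which row it holds. To succeed, its answers must suit roughly an $e^{-\epsilon N}$ fraction of all possible rows.

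Valid words and colorings suit a $12^{-s}$ fraction of the possible choices of tests and outcomes. Invalid ones suit exponentially fewer, because a failed test has an outcome that no row wants. We choose $N$ so that the privacy budget covers the first fraction but not the second. An accurate private server must then make its first release decode correctly for the coming request. It does not know the request, so the release must decode correctly for many requests, and this violates statistical privacy.

For our own server to fit within so tight a budget, it must be able to produce each of the 12 outcomes. It does so by complementing $w$ and permuting the colors, the latter as in the zero-knowledge proof of [13]. Feige and Kilian [10] used a similar link between zero knowledge and covering all accepting views to prove hardness of approximating the chromatic number.

### 4.1 Statement and Proof of the Main Result

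**Theorem 2** *Assume one-way functions exist. There is an absolute constant $\eta>0$ such that, for all $\epsilon>0$ and $\beta\in(0,1)$, there are constants $N$, $d$, and $\delta>0$ with the following property. For each $k$ there are a universe $\mathcal X$ of size $\mathsf{poly}(k)$ and batches $Q_0,\dots,Q_d$, each of $\mathsf{poly}(k)$ efficiently computable queries $\mathcal X^N\to\{-1,0,1\}$, such that:*

1. *There is an efficient $\epsilon$-IND-CDP two-release server whose answers all lie in $\{\pm1/2\}$. For all large $k$, every database, and every $j$, its error is $1/2$ with probability at least $1-\beta$.*
2. *For every $((1+\eta)\epsilon,\delta)$-DP two-release server, of any running time, there is a database on which its error against the oblivious client is at least $1$ with probability at least $1-\beta$.*

In the terminology of [14], the average $(\infty,v)$-error of the first server is at most $2^{-v}+\beta(3/2)^v$ on every database. That of the second is at least $1-\beta$ on some database.

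The usual exponential mechanism [18] loses a factor of 2 in $\epsilon$ when a row is replaced, which we cannot afford. We use the following variant.

**Lemma 3** *For all $\theta,\xi>0$ there is an integer $m$ such that the following holds. Suppose each of $N$ rows votes for at most one of $L$ options, where $N\ge m+(\ln L)/\theta$. There is a $(\theta+\xi)$-DP algorithm that outputs an option or $\bot$. If all rows vote for the same option, it outputs that option with probability at least $1-\xi$.*

*Proof.* Choose a positive integer $h$ with $e^{-\theta h}\le\xi/2$, and let $m=3h$. Give an option with $t$ votes the weight $e^{\theta\max(t-2h,0)}$, and give $\bot$ the weight $W=e^{\theta(N-3h)}\ge L$. Sample in proportion to these weights.

A unanimous option has weight $e^{\theta h}W$, and all other outputs have total weight at most $2W$. This proves the accuracy claim.

Replacing a row changes at most two weights, each by a factor $e^{\pm\theta}$. If at most one changes, every output probability changes by a factor of at most $e^\theta$. If two change, then one rises and one falls, and both options have at least $2h$ votes in both databases. Each then has at most $N-2h$ votes, and so has weight at most $e^{-\theta h}W$. The total weight changes by a factor of at most $1+e^{-\theta h}\le e^{\xi}$, so every output probability changes by a factor of at most $e^{\theta+\xi}$. $\square$

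*Proof (of Theorem 2).* **Parameters.** Let $\eta=\gamma/30$, and choose $\ell$ so that $|\Sigma|\ge16/\beta$. Set
$$\lambda=\frac{\epsilon}{(1+\eta)\ln12},\qquad \theta_1=\lambda\ln2,\qquad\theta_2=\lambda\ln6,\qquad\theta_0=\xi=\min\Big(\frac{\eta\epsilon}8,\frac\beta4\Big).$$
Then
$$\theta_0+\theta_1+\theta_2+3\xi\le\frac{\epsilon}{1+\eta}+\frac{\eta\epsilon}{2}\le\epsilon. \tag{3}$$
Let $m$ be the largest of the values that Lemma 3 gives for the three pairs $(\theta_i,\xi)$. For an integer $s$, put
$$N=m+\lceil s/\lambda\rceil,\qquad K=e^{(1+\eta)\epsilon N}.$$
We have $\ln K\le(1+\eta)^2s\ln12+2\epsilon(m+1)$ and $((1+\eta)^2-1)\ln12\le3\eta\ln12<\gamma/4$. We may therefore fix a constant $s\ge\lambda\ln|\Sigma|/\theta_0$ so large that
$$K\cdot12^{-s}e^{-\gamma s/2}\le e^{-\gamma s/4+2\epsilon(m+1)}\le\beta/4. \tag{4}$$
Finally, choose $d$ and $\delta$ so that
$$Ke^{-d\beta^2/32}\le\beta/4,\qquad NK\delta=\beta/8. \tag{5}$$
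Apply Lemma 2 with these values of $d$ and $\ell$. There is no circularity, since $\gamma$ is absolute.

**The queries.** A row has the form
$$\rho=\big(x,\ (\tau_t,a_t,g_t,g_t')_{t\in[s]}\big),$$
where $x\in\Sigma^d$, $\tau_t\in T$, $a_t\in\{0,1\}$, and $g_t\ne g'_t$ are colors. The universe has size $|\Sigma|^d(12|T|)^s=\mathsf{poly}(k)$.

We say that, in copy $t$, the row *wants* position $u(\tau_t)$ to hold the bit $a_t$. For request $j$, it also wants the two vertices of $e_{j,x_j}(\tau_t,a_t)$ to have the colors $g_t$ and $g_t'$, in that order.

Let $D_\rho$ consist of $N$ copies of $\rho$. Every query is 0 on databases not of this form. On $D_\rho$ the queries are as follows.

- $Q_0$ has a query for each $(t,u)\in[s]\times[n]$. Its value is $2a_t-1$ if $u=u(\tau_t)$, and 0 otherwise.
- $Q_j$ has a query for each $(t,v,g)\in[s]\times V\times[3]$. Its value is $1$ if, in copy $t$ and for request $j$, the row wants $v$ to have color $g$. It is $-1$ if the row wants $v$ to have another color, and 0 otherwise.

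**The server.** Each selection below uses Lemma 3, with $\bot$ replaced by a fixed default option.

1. For each $i\in[d]$, select $z_i\in\Sigma$ with parameter $\theta_0$, each row voting for its own $x_i$. Commit to $z_1,\dots,z_d$, obtaining $c$.
2. Select $\mu\in\{0,1\}^s$ with parameter $\theta_1$. A row votes for the unique $\mu$ such that $E(c)_{u(\tau_t)}\oplus\mu_t=a_t$ for all $t$. Let $w^t$ be $E(c)$ if $\mu_t=0$, and its complement otherwise. Answer query $(t,u)$ with $w^t_u-1/2$.
3. On request $j$, use the $j$th opening and Lemma 2(1) to compute, for each $t$, a coloring $\chi^t$ for $w^t$ and $(j,z_j)$. Select a tuple $(\pi_1,\dots,\pi_s)$ of permutations of $[3]$ with parameter $\theta_2$. A row votes for a tuple if, for every $t$, the coloring $\pi_t\circ\chi^t$ gives the colors that the row wants in copy $t$. Answer query $(t,v,g)$ with $1/2$ if $\pi_t(\chi^t(v))=g$, and with $-1/2$ otherwise.

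A permutation of three colors is determined by the images of two of them, so a row votes for at most one tuple in step 3. The selections have $|\Sigma|$, $2^s$, and $6^s$ options, respectively. Our choices of $s$ and $N$ meet the hypothesis of Lemma 3 in each case.

The server is committing. The variant $M^{(i)}$ depends on the database only through three successive selections: those of $z_i$, of $\mu$, and of the permutations. By composition and (3), it is $\epsilon$-DP. Lemma 1 shows that the server is $\epsilon$-IND-CDP.

If the rows are not all equal, the error is always $1/2$. On $D_\rho$, except with probability $2\xi$, we have $z_j=x_j$ and $w^t_{u(\tau_t)}=a_t$ for all $t$. In that case Lemma 2(1) shows that $\chi^t$ gives different colors to the vertices of $e_{j,x_j}(\tau_t,a_t)$. All rows then vote for the same tuple in step 3, and it is selected except with probability $\xi$. When this happens, every nonzero query is answered with the correct sign, so the error is $1/2$. Since $3\xi<\beta$, part 1 follows.

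**The lower bound.** Fix a $((1+\eta)\epsilon,\delta)$-DP server and any reference database $D^*$. Changing one row at a time shows that, for every $\rho$, every fixed request, and every event $B$ about the answers,
$$\Pr_{D_\rho}[B]\le K\Pr_{D^*}[B]+NK\delta=K\Pr_{D^*}[B]+\beta/8. \tag{6}$$

Choose $\rho$ and $j$ independently and uniformly. In the *real* experiment the server runs on $D_\rho$. In the *reference* experiment it runs on $D^*$, so its answers are independent of $\rho$. Averaging (6), we see that it also relates these two experiments, for events that may depend on $\rho$ and $j$.

From the first release, define words $w^1,\dots,w^s$ by setting $w^t_u=1$ exactly when the answer to $(t,u)$ is positive. From the second release, let $\chi^t(v)$ be the color $g$ with the largest answer to $(t,v,g)$, breaking ties in a fixed way. Say that the answers *suit* $\rho$ if, for every $t$,

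- $w^t_{u(\tau_t)}=a_t$, and
- $\chi^t$ gives the pair $e_{j,x_j}(\tau_t,a_t)$ the colors $(g_t,g'_t)$.

If the error on $D_\rho$ is below 1, then every nonzero query is answered with the correct sign, and so the answers suit $\rho$.

For each $i\in[d]$, define
$$L_i=\{b\in\Sigma:\ \mathsf{Dec}_i(w^t)=b\text{ for at least }s/2\text{ values of }t\}.$$
These lists depend only on the first release, and each has at most two elements. We consider separately the cases $x_j\notin L_j$ and $x_j\in L_j$.

*The case $x_j\notin L_j$.* In the reference experiment, fix $j$, all the answers, and an $x$ with $x_j\notin L_j$. The $s$ remaining components of $\rho$ are still independent and uniform. Component $t$ meets its two conditions with probability
$$\frac12\cdot\frac16\cdot\Pr_{\tau\in T}\big[(w^t,\chi^t)\text{ passes }\tau\text{ for }(j,x_j)\big].$$
For more than $s/2$ values of $t$ we have $\mathsf{Dec}_j(w^t)\ne x_j$. For those $t$, Lemma 2(2) bounds the last factor by $1-\gamma$. So the answers suit $\rho$ with probability at most $12^{-s}e^{-\gamma s/2}$. By (4) and (6), in the real experiment
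$$\Pr[\text{the answers suit }\rho\text{ and }x_j\notin L_j]\le\beta/4+\beta/8. \tag{7}$$

*The case $x_j\in L_j$.* Let $F$ be the fraction of $i\in[d]$ with $x_i\in L_i$. In the reference experiment, given the lists, $F$ is an average of $d$ independent indicators. Each has mean at most $2/|\Sigma|\le\beta/8$. Hoeffding's inequality gives $\Pr[F>\beta/4]\le e^{-d\beta^2/32}$.

By (5) and (6), in the real experiment $\Pr[F>\beta/4]\le\beta/4+\beta/8$. The request $j$ is independent of $\rho$ and the first release, so
$$\Pr[x_j\in L_j]=\mathbf EF\le\beta/4+\beta/4+\beta/8. \tag{8}$$

Adding (7) and (8), the error in the real experiment is below 1 with probability at most $\beta$. The same is therefore true for some fixed $\rho$, which proves part 2. $\square$

**The role of state.** If the server is told $j$ in advance, then $M^{(j)}$ is statistically private and just as accurate. In this example, computational privacy removes the whole cost of not knowing the later queries. Batching is not essential. Our server can answer the queries one at a time if each names its batch, and a server that answers one query at a time is subject to the same lower bound.

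**The case of SIM-CDP.** Call a server $\epsilon$-SIM-CDP if, on every sequence of databases, efficient adversaries cannot distinguish it from some fixed $(\epsilon,\mathsf{negl})$-DP server. Our error is efficiently computable, so part 2 of Theorem 2 applies to such servers up to a negligible term. Assuming one-way functions, $\epsilon$-IND-CDP therefore does not imply $\epsilon$-SIM-CDP for two-release servers, even when there are only polynomially many databases.

### 4.2 The Need for One-Way Functions

A standard argument shows that our assumption is necessary, up to the usual gaps concerning uniformity and infinitely-often security. Call a family of polynomial-size circuits *infinitely-often one-way* if no polynomial-size family inverts it with probability at least $1/2$ for all large $k$.

**Proposition 1** *If an efficient two-release server is $\epsilon$-IND-CDP but not $(\epsilon,\mathsf{negl})$-DP, then an infinitely-often one-way family exists.*

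*Proof.* For infinitely many $k$, some adversary and some adjacent $D,D'$ violate the $\epsilon$-DP inequality by an inverse-polynomial amount. Split the adversary's accepting event according to its request. This loses a factor of $d$, and gives a fixed request whose transcript distributions $P$ and $Q$, on $D$ and $D'$, satisfy
$$\sum_y\max\big(P(y)-e^\epsilon Q(y),0\big)\ge\Delta$$
for an inverse polynomial $\Delta$. Both distributions can be sampled by polynomial-size circuits. Let $r(y)=P(y)/(P(y)+Q(y))$ and $r_0=e^\epsilon/(1+e^\epsilon)$. Then
$$P(y)-e^\epsilon Q(y)=(1+e^\epsilon)\big(P(y)+Q(y)\big)\big(r(y)-r_0\big). \tag{9}$$

Suppose no infinitely-often one-way family exists. By Impagliazzo and Luby [16], for any polynomial-size circuit family one can then sample a random preimage of a random output, within any inverse-polynomial statistical distance, for all large $k$. Apply this to the circuit that tosses a coin and samples from $P$ or $Q$ accordingly. For any inverse polynomial $\zeta$, repeated inversion estimates $r(y)$ to within $\zeta$, except with probability $\zeta$, when $y$ is drawn from $(P+Q)/2$.

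Accept when the estimate exceeds $r_0$. By (9), this efficient test violates the $\epsilon$-DP inequality by at least $\Delta-4(1+e^\epsilon)\zeta$. For small enough $\zeta$, this contradicts $\epsilon$-IND-CDP. $\square$

## A Proof of Lemma 2

All distances here are relative Hamming distances. We use PCPs of proximity, also called assignment testers [1, 7, 8], in the following form.

**Fact 1** *There are a constant $\gamma_0\in(0,1]$ and a polynomial-time algorithm that maps a satisfiable circuit $C$, with input variables $Y$, to a 3-CNF formula $\varphi(Y,Y')$ such that:*

- *from any $Y$ with $C(Y)=1$, one can compute in polynomial time a $Y'$ such that $(Y,Y')$ satisfies $\varphi$;*
- *every assignment $(Y,Y')$ violates at least a $\gamma_0\cdot\mathrm{dist}(Y,C^{-1}(1))$ fraction of the clauses.*

**The encoding and decoders.** Take an explicit binary linear code of polynomial length and constant relative distance $\kappa_0$. Obtain $E$ by padding each codeword with zeros to twice its length, and let $n$ be the resulting length. Put $\kappa=\kappa_0/5$. For distinct pairs $(c,\mu)$ with $\mu\in\{0,1\}$, the words $E(c)\oplus\mu1^n$ are at distance at least $\kappa_0/2>2\kappa$. Define
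$$\mathcal L_{j,b}=\{E(c)\oplus\mu1^n:\ \mu\in\{0,1\},\ c_j=\mathsf{Com}(b;r)\text{ for some }r\},$$
where the other components of $c$ are arbitrary strings of the right length.

Let $\mathsf{Dec}_j(w)=b$ if $w$ is within distance $\kappa$ of $\mathcal L_{j,b}$, and let $\mathsf{Dec}_j(w)=\bot$ if there is no such $b$. This is well defined: $w$ determines at most one pair $(c,\mu)$, and $c_j$ determines at most one $b$.

**The formulas.** Let $C_{j,b}(Z,r)$ be a circuit that checks that $Z\in\{0,1\}^n$ has the form $E(c)\oplus\mu1^n$ with $c_j=\mathsf{Com}(b;r)$. It has polynomial size because the code is linear. Apply Fact 1 to obtain $\varphi_{j,b}$.

Let $M$ be a polynomial upper bound on the number of clauses in these formulas. List the clauses of each $\varphi_{j,b}$ cyclically until the list has length exactly $M$. This reduces the fraction of violated clauses by a factor of at most 2.

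**The graphs.** We use the standard reduction from 3-SAT to 3-coloring [11]. It has a triangle on three vertices $\mathsf{true},\mathsf{false},\mathsf{base}$, and a triangle on $y,\neg y,\mathsf{base}$ for each variable $y$. Each clause has a gadget with a constant number of new vertices, attached to its literals and to the first triangle. When these triangles are properly colored, the gadget can be properly colored if and only if some literal of the clause has the color of $\mathsf{true}$.

Build this graph for the clauses of $\varphi_{j,b}$ together with all $2n$ unit clauses "$Z_u=a$", each written with its literal repeated three times. For each clause, list the edges of its gadget, of its variables' triangles, and of the first triangle. By repeating edges, make every list have the same constant length $H$. By adding isolated vertices, make the graphs for all $(j,b)$ have the same vertex set $V$.

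Let $T=[n]\times[2M]\times[H]$. For $\tau=(u,i,h)$, set $u(\tau)=u$. Let $e_{j,b}(\tau,a)$ be the $h$th edge, in a fixed orientation, of the following clause: the $i$th listed clause of $\varphi_{j,b}$ if $i\le M$, and the clause "$Z_u=a$" otherwise.

**Completeness.** Given $(w,j,b,r)$, use Fact 1 to extend $(Z,r)=(w,r)$ to a satisfying assignment of $\varphi_{j,b}$. Color the triangles according to this assignment, and properly color the gadget of every satisfied clause. Color the remaining vertices arbitrarily. Tests are evaluated with $a=w_u$, so they refer only to satisfied clauses, and all of them pass.

**Soundness.** Suppose $\mathsf{Dec}_j(w)\ne b$, so that $w$ is at distance more than $\kappa$ from $\mathcal L_{j,b}$. Given $\chi$, set each variable to true exactly when its vertex has the color of $\mathsf{true}$. Every clause that this assignment violates has a monochromatic edge in its list. Let $(Z,r)$ be the values assigned to the inputs of $C_{j,b}$. There are two cases.

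- If $\mathrm{dist}(Z,w)\ge\kappa/2$, then at least a $\kappa/2$ fraction of the clauses "$Z_u=w_u$" are violated.
- Otherwise, $Z$ is at distance more than $\kappa/2$ from $\mathcal L_{j,b}$. Since $|r|\le n$, the pair $(Z,r)$ is at distance at least $\kappa/4$ from $C_{j,b}^{-1}(1)$. So at least a $\gamma_0\kappa/8$ fraction of the $M$ listed clauses are violated.

Each kind of clause accounts for half of the tests, and a violated clause makes at least one of its $H$ listed edges fail. In both cases, at least a $\gamma=\gamma_0\kappa/(16H)$ fraction of the tests fail. $\square$
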